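# The limits of certification by partitioning for linear and monotone responses with uniform inputs

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Sullivan, Topcu, McKerns and Owhadi bound a failure probability by applying McDiarmid's inequality on each box of a partition, and they ask for the best partition with $N$ boxes. We solve this problem asymptotically for linear responses of many uniform inputs, none of them dominant, when the threshold is a moderate deviation, the boxes are products of intervals, and the resolution allowed by $N$ stays bounded below. The optimal bound is given by an explicit formula, with relative error tending to zero, and a non-adaptive grid attains it (Theorem 3.1). For $n$ equal weights, the formula also holds over arbitrary measurable product sets if $N\le 2^n$ or $N=k^n$. In particular, at a fixed threshold, $e^{o(n)}$ boxes give no asymptotic improvement on a single box.

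We then show that a better inequality cannot remove the exponential cost. Suppose that the inputs are uniform, the partial derivatives of the response are comparable in size, and the boxes are products of intervals. Even with the optimal McDiarmid inequality on every box, certifying a failure probability $p$ to within a small $\varepsilon$ requires at least $\varepsilon(cp/\varepsilon)^n$ boxes, with $c$ independent of $n$ (Theorem 5.1).

## 1. INTRODUCTION

In [1], the certification method of [2] was localized. The input space is divided into boxes, McDiarmid's inequality [3] is applied on each box, and the results are averaged. For continuous responses, the CORPUS algorithm of [1] makes this bound converge to the probability of failure while splitting only one coordinate at a time. The number of boxes required is not determined there, and the search for optimal partitions of a given cardinality is posed as a problem in [1, Section 6.3].

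The method could be improved by choosing a better partition or by using a better inequality on each box. In this paper, we establish limits on both.

The first limit is sharp. Let $f$ be the standardized sum of $n$ uniform inputs, and let failure be the event $[f\le -t]$. We compute the asymptotic value of the best bound obtainable from $e^{Rn}$ products of intervals, whether or not the partition comes from recursive splitting. With $k^n$ boxes, no rectangular partition asymptotically beats the regular grid. For a rare failure, with $t\to\infty$ and $t=o(n^{1/6})$, the best certificate for a true probability $p$ is then

$$p^{\,k^2/(k^2+2)+o(1)}.$$

CORPUS is asymptotically optimal for this response throughout its first $n$ iterations. Its slow initial progress is therefore unavoidable.

The second limit is non-asymptotic and applies to non-linear responses. McDiarmid's inequality has been sharpened in, e.g., [4, 5], and the least upper bound that follows from the mean and the subdiameters is characterized in [6]. Our lower bound holds for that optimal inequality, and hence for all others that use the same information.

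The closest earlier lower bounds concern different quantities. Bernard, Cohen, Guyader and Malrieu [7] show that $N^{-1/(n-1)}$ is the optimal worst-case rate for bracketing the failure probability of a Lipschitz response from $N$ point evaluations. See [8] for the curse of dimension for monotone functions in the same information model. Here the response is known completely when the partition is chosen, exact local means are available, and the bounds hold for each individual response. Tan, Agarwal and Yu [9] use rate–distortion and volume arguments to bound the mean squared error of rectangular partitions for additive functions. Such averages do not determine the bound of [1], which depends on the distribution of the local means near one threshold. Wallstrom [10] observes that McDiarmid's inequality is useful only when there are many inputs of small individual effect, which is the regime of our exact result.

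## 2. NOTATION AND BACKGROUND

Throughout, $\mathscr X=[0,1]^n$ and $\mu$ is Lebesgue measure. A *box* is a product $A=A_1\times\dots\times A_n$ of measurable sets, and $|A_j|$ is the measure of $A_j$. A *rectangular partition* is a partition of $\mathscr X$ into boxes. It is an *interval partition* if all the factors are intervals, as they are for CORPUS started from $\{\mathscr X\}$. Null boxes are omitted from all sums.

The subdiameter $\mathscr D_j[f|A]$ is the supremum of the changes in $f$ caused by varying only the $j$th input within $A$, and $\mathscr D[f|A]^2:=\sum_j\mathscr D_j[f|A]^2$. The bound of [1] is

$$\overline{\mu_{\mathscr A}}[f\le\theta]:=\sum_{A\in\mathscr A}\mu(A)\exp\left(-\frac{2(\mathbb E[f|A]-\theta)_+^2}{\mathscr D[f|A]^2}\right).\tag{1}$$

The bound $\widetilde{\mu_{\mathscr A}}[f\le\theta]$ is the same sum restricted to boxes with $\inf_A f\le\theta$. Omitting the event from the notation, we have

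$$p:=\mu[f\le\theta]\le\widetilde{\mu_{\mathscr A}}\le\overline{\mu_{\mathscr A}}.$$

One iteration of CORPUS bisects every box with $\inf_A f\le\theta<\sup_A f$ in a direction of largest subdiameter.

We write $Z$ for a standard normal variable, $\Phi$ for its distribution function, and $x\sim y$ for $x/y\to1$. Let

$$G_\tau(x):=\exp\left(-\frac{x_+^2}{2\tau}\right)=\min_{\xi\ge0}\exp\left(-\xi x+\frac{\xi^2\tau}{2}\right).$$

The second expression shows that

$$\mathbb E\,G_\tau(x+\sigma Z)\le G_{\tau+\sigma^2}(x).\tag{2}$$

We also use the Gaussian isoperimetric inequality [11]: if a set has standard Gaussian measure $p$, then its closed Euclidean $r$-neighbourhood has measure at least $\Phi(\Phi^{-1}(p)+r)$.

## 3. OPTIMAL PARTITIONS FOR LINEAR RESPONSES

Consider the response and threshold

$$f(x)=\sqrt{12}\sum_{j=1}^n a_j\left(x_j-\tfrac12\right),\qquad a_j>0,\quad\sum_j a_j^2=1,\qquad\theta=-t\le0.\tag{3}$$

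Thus $f$ has mean zero and variance one. Let $\alpha:=\max_j a_j$. The *resolution* $h(N)$ of the best grid with at most $N$ boxes is defined by

$$h(N)^2:=\min\Big\{\sum_j a_j^2/k_j^2\ \Big|\ k_j\in\{1,2,\dots\},\ \prod_j k_j\le N\Big\}.\tag{4}$$

Define $h_*(N)$ in the same way, but with $k_j\in\{1\}\cup[2,\infty)$. Rounding down shows that $\frac23h(N)\le h_*(N)\le h(N)$.

For $0<h\le1$, let $\Psi(t,h):=\mathbb E\,G_{3h^2}(t+\sqrt{1-h^2}\,Z)$. Then $\Psi(t,1)=e^{-t^2/6}$ is the global McDiarmid bound. For $h<1$, completing the square gives

$$\Psi(t,h)=\Phi\left(\frac{-t}{\sqrt{1-h^2}}\right)+\frac{\sqrt3\,h}{\sqrt{1+2h^2}}\;e^{-t^2/(2+4h^2)}\;\Phi\left(\frac{\sqrt3\,ht}{\sqrt{(1-h^2)(1+2h^2)}}\right).\tag{5}$$

Limits are taken along any sequence of problems $(n,a,t,N)$ for which

$$(1+t)^3\alpha\to0.\tag{6}$$

**Theorem 3.1 (optimal partitions)**
*Assume (3) and (6), and suppose that $h(N)$ is bounded away from zero. Then, over interval partitions,*

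$$\inf_{\#\mathscr A\le N}\widetilde{\mu_{\mathscr A}}\ \sim\ \inf_{\#\mathscr A\le N}\overline{\mu_{\mathscr A}}\ \sim\ \Psi(t,h(N)).\tag{7}$$

*Both infima are attained asymptotically by cutting axis $j$ into $k_j$ equal parts, where $(k_j)$ is a minimizer in (4). Over all rectangular partitions, both infima lie between $(1-o(1))\Psi(t,h_*(N))$ and $(1+o(1))\Psi(t,h(N))$.*

All proofs are in the Appendix. The theorem rests on two propositions about the weighted squared diagonal

$$q(A):=\sum_j a_j^2|A_j|^2.$$

The first says that a partition cannot be appreciably finer than the best grid, except on a set of very small measure.

**Proposition 3.2 (few boxes are fine)**
*In an interval partition with at most $N$ boxes, for every $\delta>0$, the boxes with $q(A)<h(N)^2-\delta$ have total measure at most*

$$2\exp\left(-\frac{\delta^2}{1024\,\alpha^2}\right).$$

*The same holds for every rectangular partition with $h_*(N)$ in place of $h(N)$.*

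The proof reweights the sides of the boxes in a way that preserves disjointness, following the conservative scales of Fekete and Schepers [12]. The weights are chosen to match the trade-off between entropy and distortion for a uniform variable, which was determined in one dimension by György and Linder [13].

The second proposition converts this geometric information into a bound on (1). A general partition has no recursive structure to exploit. Instead, we use the fact that the nearly Gaussian laws of $f$ on the boxes must average to its nearly Gaussian law on $\mathscr X$, and we divide out their common Gaussian factor.

**Proposition 3.3 (Gaussian comparison)**
*Assume (3) and (6), and let $w\in(0,1]$ be bounded away from zero. Let $\mathscr A$ be a finite rectangular partition whose boxes with $q(A)<w$ have total measure $o(e^{-t^2})$. Then*

$$\widetilde{\mu_{\mathscr A}}\ge(1-o(1))\,\Psi(t,\sqrt w).$$

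*If $\mathscr A$ is an interval partition with $q(A)=w$ for every box, then $\widetilde{\mu_{\mathscr A}}\sim\overline{\mu_{\mathscr A}}\sim\Psi(t,\sqrt w)$. Moreover,*

$$\log\Psi(t,\sqrt w)=-\frac{t^2}{2+4w}+O(1),\qquad\Psi(t,\sqrt{w'})\sim\Psi(t,\sqrt w)\ \text{ if }(1+t^2)|w'-w|\to0.\tag{8}$$

For equal weights, the answer is explicit. Let $\eta$ be the piecewise-affine function on $[0,\infty)$ that interpolates the points $(\log k,k^{-2})$, $k=1,2,\dots$.

**Corollary 3.4 (equal weights)**
*Let $a_j=n^{-1/2}$ and $0\le t=o(n^{1/6})$, and suppose that $R:=n^{-1}\log N$ is bounded. Then both infima in (7) are asymptotic to $\Psi(t,\sqrt{\eta(R)})$. The same is true over all rectangular partitions if $N\le2^n$, or if $N=k^n$ for an integer $k$.*

In particular, if $t$ is fixed and $N=e^{o(n)}$, the optimal bound tends to the unpartitioned bound $e^{-t^2/6}$. If $t\to\infty$, then the standard moderate-deviation estimate $\log p\sim-t^2/2$ and (8) show that the optimum in (7) is $p^{1/(1+2\eta(R))+o(1)}$.

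**Example 3.5**
Take equal weights and $t=3$, so that $p\to1.35\times10^{-3}$. Table I is computed from (5). Even with $10^n$ boxes, the best certificate is about twice the true probability.

Table I. Limiting value of the best bound over all rectangular partitions.

| Number of boxes | $e^{o(n)}$ | $2^n$ | $3^n$ | $4^n$ | $10^n$ |
|---|---|---|---|---|---|
| Optimal bound | 0.223 | 0.0352 | 0.0132 | 0.00768 | 0.00274 |

## 4. CODIMENSION-ONE PARTITIONING

Proposition 3.3 also determines the performance of CORPUS.

**Corollary 4.1**
*Let $a_j=n^{-1/2}$ and $0\le t=o(n^{1/6})$. Let $\mathscr A(m)$ be the result of $m=in+r$ iterations of CORPUS from $\{\mathscr X\}$, where $i$ is bounded and $0\le r<n$. However ties are broken,*

$$\#\mathscr A(m)\sim2^m,\qquad\widetilde{\mu_{\mathscr A(m)}}\sim\Psi\left(t,\,2^{-i}\sqrt{1-\frac{3r}{4n}}\right).$$

*If $m\le n$ or $r=0$, this is asymptotically optimal among all rectangular partitions with at most $2^m$ boxes.*

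**Remark 4.2**
When $r=0$, bisecting every coordinate $i$ times gives the same asymptotic bound with the same asymptotic number of boxes. Between these budgets, bisection can be exponentially wasteful. To reach the resolution $1/3$ of the grid with $3^n$ boxes, CORPUS needs $m/n\to47/27$, and hence about $3.34^n$ boxes.

## 5. OTHER CONCENTRATION INEQUALITIES

For $m\in\mathbb R$ and $D=(D_1,\dots,D_n)$, let $\mathscr U(m;D)$ be the supremum of $\mathbb P[g\le0]$ over all functions $g$ of $n$ independent random variables such that $\mathbb E[g]\ge m$ and $\mathscr D_j[g]\le D_j$ for all $j$. This is the optimal McDiarmid bound of [6]. Define

$$\widehat{\mu_{\mathscr A}}:=\sum_{A\in\mathscr A,\ \inf_Af\le\theta}\mu(A)\,\mathscr U\big(\mathbb E[f|A]-\theta;\ \mathscr D_1[f|A],\dots,\mathscr D_n[f|A]\big).$$

Replacing the exponential in $\widetilde{\mu_{\mathscr A}}$ by any valid bound in terms of the margin and the subdiameters gives at least $\widehat{\mu_{\mathscr A}}$.

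**Theorem 5.1 (lower bound for the optimal inequality)**
*For every $\rho\ge1$ there is $c=c(\rho)>0$ with the following property. Let $n\ge1$, and let $f\in C^1(\mathscr X)$ satisfy $L\le|\partial_jf|\le\rho L$ everywhere, for all $j$ and some $L>0$. Suppose that $0<p<1$. Then every interval partition with at most $N$ boxes satisfies*

$$\widehat{\mu_{\mathscr A}}\ge\Phi\big(\Phi^{-1}(p)+cr\big)-Nr^n\qquad\text{for all }r>0.\tag{9}$$

*In particular, if $\varepsilon>0$, $p+2\varepsilon\le\frac12$ and $\widehat{\mu_{\mathscr A}}\le p+\varepsilon$, then*

$$N\ge\varepsilon\left(\frac{cp}{3\varepsilon}\right)^n.\tag{10}$$

The main step concerns a single box. For these responses, even the optimal inequality loses a margin equal to a fixed fraction of the McDiarmid diameter, however far into the tail the threshold lies.

**Lemma 5.2 (loss of margin)**
*For every $\rho\ge1$ there is $\gamma=\gamma(\rho)\in(0,1]$ such that the following holds for all $n$. If $g\in C^1(\mathscr X)$ has subdiameters $D=(D_j)$ and $\partial_jg\ge D_j/\rho>0$ for all $j$, then*

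$$\mathscr U\big(\mathbb E[g]+\gamma\mathscr D[g];\,D\big)\ge\mu[g\le0].$$

The constant produced by the proof is very small. For linear responses in high dimension, a realistic constant is available.

**Proposition 5.3**
*Under the hypotheses of Theorem 3.1, with $t$ fixed, all interval partitions with at most $N$ boxes satisfy*

$$\widehat{\mu_{\mathscr A}}\ge\Phi\left(-t+\tfrac23h(N)\right)-o(1).$$

As $h\to0$, this lower bound exceeds $\Phi(-t)$ by $\frac23\Phi'(t)h+O(h^2)$. By (5), $\Psi(t,h)$ exceeds $\Phi(-t)$ by $\sqrt{3\pi/2}\,\Phi'(t)h+O(h^2)$. Thus, in the high-dimensional limit and for small $h$, optimizing both the inequality and the interval partition reduces the error of McDiarmid's inequality on a grid by a factor of less than $3.3$.

## 6. OUTLOOK

*6.1. Disconnected boxes.* For arbitrary measurable factors, Theorem 3.1 leaves a gap between $h_*(N)$ and $h(N)$. With equal weights, the gap occurs only for $k^n<N<(k+1)^n$ with $k\ge2$, and the two resolutions differ asymptotically by less than 5%. We do not know whether disconnected boxes help in this range.

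*6.2. Other regimes.* Theorem 3.1 does not cover large deviations, resolutions tending to zero, or responses dominated by a few inputs. Theorem 5.1 does not cover inequalities that use further information, such as local variances. Neither theorem concerns responses with a localized spike or cliff, for which a few boxes can help greatly.

## 7. CONCLUSIONS

For linear responses in the regime of Theorem 3.1, the best interval partition is asymptotically a grid, and its bound is (5). For responses with uniform inputs and comparable partial derivatives, accurate certification on interval partitions requires exponentially many boxes under every inequality based on means and subdiameters. For such responses, avoiding this cost requires more local information or cells of a different shape.

## APPENDIX A: PROOFS

### A one-dimensional lemma

We treat two cases together.

- In the *interval case*, $I$ ranges over subintervals of $[0,1]$ of positive length, and $\mathbb K=\{1,2,\dots\}$.
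- In the *general case*, $I$ ranges over measurable subsets of positive measure, and $\mathbb K=\{1\}\cup[2,\infty)$.

Put $\kappa(b):=\min_{k\in\mathbb K}(\log k+b/k^2)$.

Call a set function $\psi$ a *correction* if $|\psi|\le2$ and, for each $\varepsilon\in[0,\frac14]$, some probability space carries events $T(I)$ of probability $|I|(1+\varepsilon\psi(I))$ such that disjoint sets give disjoint events. Zero is a correction. Convex combinations of corrections are corrections, as one sees by taking a disjoint union of the probability spaces.

**Lemma A.1**
*For every $b\ge0$ there is a correction $\psi_b$, equal to zero if $b\le\frac12$, such that*

$$\log(1/|I|)+b|I|^2+\psi_b(I)\ge\kappa(b)\quad\text{for all }I.\tag{A1}$$

*Proof.* Write $\ell=|I|$. For $b\le\frac12$, the function $\log(1/\ell)+b\ell^2$ decreases on $(0,1]$, so zero suffices. Zero also suffices in the general case for $b\ge2$, since the unconstrained minimizer $k=\sqrt{2b}$ then lies in $\mathbb K$.

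The integers $k$ and $k+1$ give the same value of $\log k+b/k^2$ at

$$b_k:=\frac{\log(1+1/k)}{k^{-2}-(k+1)^{-2}}\in\left(\frac{k^2}2,\frac{(k+1)^2}2\right).$$

In the interval case, $\kappa$ is affine between consecutive points of $0,b_1,b_2,\dots$. In the general case, it is affine on $[0,b_1]$ and on $[b_1,2]$. By taking convex combinations, it is enough to treat $b_1$ for measurable sets and $b_k$, $k\ge2$, for intervals.

*The value $b=b_1=\frac43\log2$.* Here $\kappa(b)=b$. Let $\psi(I):=(2-b)(1-\ell)(2\ell-1)$. With $\varepsilon'=(2-b)\varepsilon\in[0,1]$,

$$\ell(1+\varepsilon\psi)=(1-\varepsilon')\ell+\varepsilon'(3\ell^2-2\ell^3).$$

The quantity $3\ell^2-2\ell^3$ is the probability that at least two of three independent uniform points lie in $I$. These events are disjoint for disjoint sets, so $\psi$ is a correction.

The function

$$E(\ell):=-\log\ell+b(\ell^2-1)+(2-b)(1-\ell)(2\ell-1)$$

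has a double zero at $\frac12$ and a zero at $1$, and $E'''<0$. The Hermite remainder formula gives $E(\ell)=\frac16E'''(\xi)(\ell-\frac12)^2(\ell-1)$ for some $\xi\in(0,1]$. Hence $E\ge0$ on $(0,1]$, which is (A1).

*The values $b=b_k$, $k\ge2$.* We construct a subadditive function with two slopes, of the kind used in integer programming [14]. Put $x_0=1/(k+1)$, $x_1=1/k$, $\Delta=\log(1+1/k)$ and

$$C(\ell):=\ell\big(\log(1/\ell)+b\ell^2-\kappa(b)\big).$$

Then $C(x_0)=C(x_1)=0$. With $e_k:=\Delta\coth\Delta-1\in[0,\Delta^2/3]$, we have

$$P:=C'(x_1)=2bx_1^2-1=\Delta+e_k,\qquad Q:=-C'(x_0)=1-2bx_0^2=\Delta-e_k.$$

Thus $0<Q\le P<\frac12$. For integers $i\ge0$, define

$$F_i(x):=\max\{Q(ix_0-x),\,P(x-ix_1)\},\qquad F:=\min_{i\ge0}F_i.$$

The function $F$ is 1-Lipschitz. It is subadditive because $F_{i+i'}(x+x')\le F_i(x)+F_{i'}(x')$. Clearly $F(0)=0$. Also $F(1)=0$, because $F_k(1)=0$ and every integer $i$ satisfies $ix_1\le1$ or $ix_0\ge1$.

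We claim that $F\le C$ on $(0,1]$. Let $r=Q/(P+Q)\le\frac12$ and $\ell_0=rx_0$, so that $F_0(\ell_0)=F_1(\ell_0)=P\ell_0$. Then

$$C(\ell_0)/\ell_0=\log(1/r)-\tfrac12(1-Q)(1-r^2)\ge P.$$

Indeed, for $k\ge3$ the middle expression is at least $\log2-\frac38>0.318$, whereas $P<0.316$. For $k=2$ we have $r<0.44$ and $Q>0.35$, so it exceeds $0.49$, whereas $P<0.46$.

Since $C(\ell)/\ell$ decreases on $(0,x_0]$, it follows that $C\ge F_0$ on $(0,\ell_0]$. Next, $C$ is concave to the left of $\ell_1=(6b)^{-1/2}$ and convex to the right, and $\ell_1<x_0$ because $6bx_0^2=3(1-Q)>1$. On $[\ell_1,1]$, the function $C$ lies above its tangents at $x_0$ and $x_1$, so $C\ge F_1$. If $\ell_0<\ell_1$, then $C-F_1$ is concave on $[\ell_0,\ell_1]$ and non-negative at both ends. This proves the claim.

For an interval $I$ with endpoints $x<y$, set $\psi(I):=-(F(y)-F(x))/(y-x)$. Then (A1) follows from

$$F(y)-F(x)\le F(y-x)\le C(y-x).$$

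Finally, $\psi$ is a correction: take $T(I)=I$ in $[0,1]$ with the probability density $1-\varepsilon F'$. □

### Proof of Proposition 3.2

Write $h$ for $h(N)$ or $h_*(N)$, according to the case. We may assume that $2\alpha^2\le\delta\le1$, since the assertion is otherwise trivial.

For $\beta\ge1/(2\alpha^2)$, call a vector $(k_j)\in\mathbb K^n$ *minimizing* if each $k_j$ attains $\kappa(\beta a_j^2)$. Consider the set of $\beta$ for which some minimizing vector has product at most $N$, and the set for which some minimizing vector has product at least $N$. These sets are closed and cover the half-line. The first contains its endpoint, and the second contains all large $\beta$. Hence they intersect.

Fix $\beta$ in the intersection. Changing one coordinate at a time, we find minimizing vectors $k,k'$ that differ in at most one coordinate and satisfy $\prod k_j\le N\le\prod k'_j$. Therefore

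$$\sum_j\kappa(\beta a_j^2)=\sum_j\log k'_j+\beta\sum_j\frac{a_j^2}{(k'_j)^2}\ge\log N+\beta(h^2-\alpha^2).$$

Let $\psi_j$ be the correction of Lemma A.1 for $b=\beta a_j^2$. At most $2\beta$ of these are non-zero. Summing (A1) gives

$$\log\frac1{\mu(A)}+\beta q(A)+\sum_j\psi_j(A_j)\ge\log N+\beta(h^2-\alpha^2).\tag{A2}$$

Two disjoint boxes have disjoint factors in some coordinate. The product events $\prod_jT_j(A_j)$ are therefore disjoint, and so

$$\sum_{A\in\mathscr A}\mu(A)\prod_j\big(1+\varepsilon\psi_j(A_j)\big)\le1.\tag{A3}$$

The boxes with $\mu(A)<e^{-\beta\delta/4}/N$ have total measure at most $e^{-\beta\delta/4}$. For any other box with $q(A)<h^2-\delta$, inequality (A2) gives $\sum_j\psi_j(A_j)\ge\beta\delta/4$. Take $\varepsilon=\delta/64$, and use $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$. The product in (A3) for such a box is at least

$$\exp(\varepsilon\beta\delta/4-8\varepsilon^2\beta)=\exp(\beta\delta^2/512).$$

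The measure in question is thus at most $e^{-\beta\delta/4}+e^{-\beta\delta^2/512}$. The result follows from $\beta\ge1/(2\alpha^2)$. □

### Proof of Proposition 3.3

*Step 1: comparison on each box.* Put

$$M_A=\mathbb E[f|A],\qquad v_A=\operatorname{Var}(f|A),\qquad\tau_A=\mathscr D[f|A]^2/4\le3.$$

The exponential in (1) is $G_{\tau_A}(t+M_A)$.

If a set has measure $\ell$ and diameter $d$, then the variance $\sigma^2$ of the uniform law on it satisfies

$$\ell^2\le12\sigma^2\le3d^2-3d\ell+\ell^2\le3d^2-2\ell^2.$$

The first inequality holds because an interval minimizes the variance. For the second, the second moment about the midpoint of the convex hull is largest for two pieces of length $\ell/2$ at its ends. Summing over the coordinates gives

$$v_A\ge q(A),\qquad\tau_A\ge v_A+2q(A),\tag{A4}$$

with equality for products of intervals. The mean of $A_j$ exceeds its infimum by at least $|A_j|/2$, so also

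$$M_A-\inf_Af\ge\sqrt3\sum_ja_j|A_j|\ge\sqrt3\,q(A)/\alpha.\tag{A5}$$

Call $A$ *good* if $q(A)\ge w$. Draw $A$ with probability $\mu(A)$, and let $\mathscr G$ be the event that it is good. On $\mathscr G$, define

$$Y:=M_A+\sqrt{v_A-w}\,Z,$$

where $Z$ is independent of $A$. By (2) and (A4),

$$\mathbb E[G_{3w}(t+Y)\,|\,A]\le G_{v_A+2w}(t+M_A)\le G_{\tau_A}(t+M_A).$$

If a good box has $\inf_Af>-t$, then (A5) bounds the last expression by $e^{-w^2/(2\alpha^2)}$. Hence

$$\widetilde{\mu_{\mathscr A}}\ge B-e^{-w^2/(2\alpha^2)},\qquad B:=\mathbb E[\mathbf 1_{\mathscr G}\,G_{3w}(t+Y)].\tag{A6}$$

If every box is a product of intervals with $q(A)=w$, then $\overline{\mu_{\mathscr A}}=B$.

*Step 2: the tilted law of $Y$.* On every box, including $\mathscr X$, the variable $f-M_A$ is a sum of independent centred variables bounded by $\sqrt{12}\,a_j$. Taylor expansion and $\sum_ja_j^3\le\alpha$ give

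$$\mathbb E[e^{zf}|A]=\exp\big(zM_A+z^2v_A/2+O(|z|^3\alpha)\big)\tag{A7}$$

for complex $z$ with $|z|\alpha$ small. The implied constant is absolute.

Let $\lambda=t/(1+2w)$ and $z=-\lambda+iu$, with $u\in\mathbb R$ fixed. By (6) and (A7),

$$e^{z^2w/2}\,\mathbb E[\mathbf 1_{\mathscr G}e^{zY}]=\sum_{A\text{ good}}\mu(A)\,\mathbb E[e^{zf}|A]\,(1+o(1)),$$

where the $o(1)$ is uniform in $A$. The errors sum to $o(\mathbb E[e^{-\lambda f}])=o(e^{\lambda^2/2})$. By the Cauchy–Schwarz inequality and $\lambda\le t$, including the remaining boxes changes the sum by at most

$$\mathbb P(\mathscr G^c)^{1/2}\,\mathbb E[e^{-2\lambda f}]^{1/2}=o(e^{-t^2/2+\lambda^2})=o(e^{\lambda^2/2}).$$

Since $\mathbb E[e^{zf}]=e^{z^2/2}(1+o(1))$ and $|e^{z^2/2}|=e^{(\lambda^2-u^2)/2}$, we obtain

$$\mathbb E[\mathbf 1_{\mathscr G}e^{zY}]=e^{z^2(1-w)/2}(1+o(1)).$$

Equivalently, the finite positive measure

$$\nu(S):=e^{-\lambda^2(1-w)/2}\,\mathbb E\big[\mathbf 1_{\mathscr G}\,e^{-\lambda Y}\,\mathbf 1_S(Y+\lambda(1-w))\big]$$

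has Fourier transform $e^{-u^2(1-w)/2}+o(1)$ at each $u$.

*Step 3: evaluation.* Using $t-\lambda(1-w)=3w\lambda$, we find that

$$B=e^{-t^2/(2+4w)}\int H_{w,\lambda}\,d\nu,\qquad H_{w,\lambda}(y):=\begin{cases}e^{-y^2/(6w)},&y\ge-3w\lambda,\\ e^{\lambda y+3w\lambda^2/2},&y<-3w\lambda.\end{cases}$$

The same calculation, with $\sqrt{1-w}\,Z$ in place of $Y$, gives

$$\Psi(t,\sqrt w)=e^{-t^2/(2+4w)}J(w,\lambda),\qquad J(w,\lambda):=\mathbb E\,H_{w,\lambda}(\sqrt{1-w}\,Z).$$

For any $w_0>0$, the function $H$ takes values in $(0,1]$ and extends to a jointly continuous function of $(y,w,\lambda)\in\mathbb R\times[w_0,1]\times[0,\infty]$. So $J$ is continuous and positive on the compact set $[w_0,1]\times[0,\infty]$. This proves (8).

Along any subsequence on which $(w,\lambda)$ converges in this compact set, Lévy's continuity theorem shows that $\nu$ converges weakly to the centred normal law of variance $1-\lim w$. Consequently $\int H_{w,\lambda}\,d\nu-J(w,\lambda)\to0$, and $B\sim\Psi(t,\sqrt w)$. The subtracted term in (A6) is negligible because $(1+t)\alpha\to0$. □

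### Proof of Theorem 3.1

Let $\delta=(\alpha/(1+t))^{1/2}$. By (6),

$$(1+t)^2\delta\to0,\qquad\frac{\delta^2}{\alpha^2(1+t)^2}\to\infty.$$

Write $h$ for $h(N)$ or $h_*(N)$, according to the case. By Proposition 3.2, every sequence of partitions with at most $N$ boxes satisfies the hypothesis of Proposition 3.3 with $w=h^2-\delta$. That proposition and (8) give the lower bounds.

Every box of the minimizing grid has $q(A)=h(N)^2$. The second assertion of Proposition 3.3 therefore gives the upper bound. □

### Proof of Corollary 3.4

The function $\eta$ is convex and decreasing, so Jensen's inequality gives $h(N)^2\ge\eta(R)$. Choosing the $k_j$ from two consecutive integers gives $h(N)^2\le\eta(R)+1/n$.

If $N=k^n$, the arithmetic–geometric mean inequality gives $h_*(N)^2\ge k^{-2}=\eta(R)$. If $N\le2^n$, we obtain $h_*(N)^2\ge\eta(R)$ by averaging

$$k^{-2}\ge1-\frac{3\log k}{4\log2},\qquad k\in\{1\}\cup[2,\infty).$$

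Since $(1+t^2)/n\to0$, the result follows from Theorem 3.1 and (8). □

### Proof of Corollary 4.1

For equal weights, CORPUS always bisects a longest side. Continue this rule to depth $m$ inside the boxes on which CORPUS has stopped. This does not change $\widetilde{\mu_{\mathscr A(m)}}$, since a stopped box and its descendants all have local bound zero or all have local bound one.

The completed partition has $2^m$ boxes of equal volume, each with $q(A)=w:=4^{-i}(1-3r/(4n))$. Proposition 3.3 gives the value of the bound, and Corollary 3.4 gives the optimality assertion.

By (A5) and its reflection, a box of the completed partition that lies inside a stopped box satisfies $|M_A+t|\ge\sqrt3\,w\sqrt n$. The local means have mean zero and variance at most one. By Chebyshev's inequality, these boxes have total measure $O(1/n)$. All the other boxes belong to $\mathscr A(m)$, so $\#\mathscr A(m)\sim2^m$. □

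### Proof of Lemma 5.2

Normalize so that $\sum_jD_j^2=1$. In this proof, let $p=\mu[g\le0]$, which we may assume to be positive.

*Step 1: a gain of margin depending on $p$.* For $s>0$, let $\chi(y)=\max\{-s,\min\{y,0\}\}$, and let $W=\sum_jD_j^2x_j(1-x_j)$. Level sets of $g$ are null, since $g$ is strictly increasing in each variable. Integration by parts gives

$$\frac1\rho\,\mathbb E[W\mathbf 1_{-s<g\le0}]\le\sum_jD_j\,\mathbb E\big[x_j(1-x_j)\,\partial_j(\chi\circ g)\big]=\mathbb E\Big[\chi(g)\sum_jD_j(2x_j-1)\Big]\le s.$$

By Jensen's inequality, $\mathbb E[W^{-1/2}]\le\int_0^1(x(1-x))^{-1/2}dx=\pi$. Hölder's inequality now gives

$$\mu[-s<g\le0]^3\le\mathbb E[W\mathbf 1_{-s<g\le0}]\;\mathbb E[W^{-1/2}]^2\le10\rho s.$$

With $s=p^3/(80\rho)$, it follows that $\mu[g\le-s]\ge p/2$. Hence

$$\mathbb E[g_+]\ge\mathbb E[g]+\frac{p^4}{160\rho}.$$

The function $g_+$ has subdiameters at most $D_j$ and vanishes with probability $p$. This proves the assertion whenever $\gamma\le p^4/(160\rho)$. It remains to find a gain that does not deteriorate as $p\to0$.

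*Step 2: an entropy bound on the margin.* We use Marton's coordinate-by-coordinate argument [15] together with Vajda's function [16], which also appears in [5]:

$$\Lambda(z):=\min_{0\le y\le1-z}\operatorname{kl}(y+z\,\|\,y).$$

Here $\operatorname{kl}$ is the relative entropy between Bernoulli laws. It is jointly convex, so $\Lambda$ is convex.

Let $\nu=\mu(\cdot\,|\,g\le0)$, and let $\nu_j$ be the conditional law of $x_j$ under $\nu$ given $x_1,\dots,x_{j-1}$. Let $K_j$ be the relative entropy of $\nu_j$ with respect to the uniform law. The chain rule gives $\sum_j\mathbb E_\nu[K_j]=\log(1/p)$.

Let $z_j'$ be the total variation distance from $\nu_j$ to the uniform law, and let $z_j''\le\frac12$ be the distance from its mean to $\frac12$. Data processing gives $\Lambda(z'_j)\le K_j$. The estimate $\int_0^1e^{\xi(x-1/2)}dx\le e^{\xi^2/24}$ and the variational formula for entropy give $6(z_j'')^2\le K_j$. Taking $y=(1-z)/2$ shows that

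$$\Lambda(z)\le z\log\frac{1+z}{1-z}\le\frac83z^2\qquad\text{for }0\le z\le\frac34.$$

Thus $z_j:=\max\{z'_j,\frac32z''_j\}$ satisfies $\Lambda(z_j)\le K_j$.

Let $g_j(u):=\mathbb E_\mu[g\,|\,x_1,\dots,x_{j-1},x_j=u]$. This function is the sum of $D_ju/\rho$ and a non-decreasing function of oscillation at most $(1-1/\rho)D_j$. With $\omega:=1/(3\rho)$, it follows that

$$\int g_j\,du-\int g_j\,d\nu_j\le D_j\Big(\big(1-\tfrac1\rho\big)z'_j+\tfrac1\rho z''_j\Big)\le(1-\omega)D_jz_j.$$

The $\nu$-expectations of the left-hand sides telescope to $\mathbb E_\mu[g]-\mathbb E_\nu[g]$, and $\mathbb E_\nu[g]\le0$. Writing $\bar z_j=\mathbb E_\nu[z_j]$ and using the convexity of $\Lambda$, we obtain

$$\mathbb E[g]\le(1-\omega)\sum_jD_j\bar z_j,\qquad\sum_j\Lambda(\bar z_j)\le\log(1/p).\tag{A8}$$

*Step 3: a Bernoulli response with a larger margin.* Let $y_j$ attain the minimum in $\Lambda(\bar z_j)$, and set

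$$s_j=(1-\omega)y_j+\frac\omega2,\qquad s'_j=(1-\omega)(y_j+\bar z_j)+\omega\left(\frac12+\frac{D_j}4\right).$$

Both numbers lie in $[\omega/4,1-\omega/4]$. Let $\mathbb P$ and $\mathbb P'$ be the laws of independent Bernoulli variables $B_j$ with means $s_j$ and $s'_j$, respectively. By (A8), joint convexity and $\operatorname{kl}(\frac12+u\,\|\,\frac12)\le4u^2$,

$$K:=\sum_j\operatorname{kl}(s'_j\|s_j)\le(1-\omega)\log(1/p)+\omega/4.\tag{A9}$$

Under $\mathbb P'$, the variable $S:=\sum_jD_j(B_j-s_j)$ has mean at least $\mathbb E[g]+\omega/4$ and variance at most $\frac14$. Cantelli's inequality gives

$$\mathbb P'\big[S\ge\mathbb E[g]+\omega/8\big]\ge\omega^2/17=:2\zeta.$$

Under $\mathbb P'$, the variable $\log(d\mathbb P'/d\mathbb P)$ has mean $K$. The function $\log(s/(1-s))$ is $(8/\omega)$-Lipschitz on $[\omega/4,1-\omega/4]$. So, by Pinsker's inequality, the variance of this variable is at most

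$$16\omega^{-2}\sum_j(s'_j-s_j)^2\le8K/\omega^2.$$

By Chebyshev's inequality, it exceeds $K+C_\rho\sqrt K$ with $\mathbb P'$-probability at most $\zeta$, where $C_\rho=(8/(\zeta\omega^2))^{1/2}$. Changing measure, we obtain

$$\mathbb P\big[S\ge\mathbb E[g]+\omega/8\big]\ge\zeta\exp\big(-K-C_\rho\sqrt K\big).$$

By (A9), the right-hand side is at least $p$ whenever $p\le p_0$, for some $p_0=p_0(\rho)>0$. The response $\mathbb E[g]+\omega/8-S$ has subdiameters $D_j$ and $\mathbb P$-mean $\mathbb E[g]+\omega/8$, and it then fails with probability at least $p$.

Together with Step 1, this proves the lemma with $\gamma=\min\{\omega/8,\ p_0^4/(160\rho)\}$. □

### Proof of Theorem 5.1

After reflecting coordinates and rescaling $f$, we may assume that $1\le\partial_jf\le\rho$. Fix $r>0$ and put $s=\gamma r\sqrt n$. We claim that each box $A$ contributes at least $\mu(A\cap[f\le\theta+s])-r^n$ to $\widehat{\mu_{\mathscr A}}$. There are three cases.

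1. If $\mu(A)<r^n$, there is nothing to prove.

2. If $\inf_Af>\theta$, then $A\cap[f\le\theta+s]$ lies in a simplex at the lowest corner of $A$. The volume of this simplex is $s^n/n!\le r^n$, since $n!\ge n^{n/2}$.

3. Otherwise, use $|A_j|\le\mathscr D_j[f|A]\le\rho|A_j|$. The arithmetic–geometric mean inequality gives $\gamma\mathscr D[f|A]\ge\gamma\sqrt n\,\mu(A)^{1/n}\ge s$. Rescale the closure of $A$ to the unit cube and apply Lemma 5.2 to $g=f-\theta-s$. Since $\mathscr U$ is non-increasing in its first argument, the local bound is at least $\mu[f\le\theta+s\,|\,A]$.

Summing over the boxes gives $\widehat{\mu_{\mathscr A}}\ge\mu[f\le\theta+s]-Nr^n$. The function $y\mapsto f(\Phi(y_1),\dots,\Phi(y_n))$ is $\rho\sqrt n$-Lipschitz. Gaussian isoperimetry therefore gives (9) with $c=\gamma/\rho$.

For (10), choose $r$ so that $\Phi(\Phi^{-1}(p)+cr)=p+2\varepsilon$. Then (9) gives $Nr^n\ge\varepsilon$. On the negative half-line $\Phi'\ge\sqrt{2/\pi}\,\Phi\ge\frac23\Phi$, so $r\le3\varepsilon/(cp)$. □

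### Proof of Proposition 5.3

Write $h=h(N)$. By Proposition 3.2, the boxes with $v:=q(A)\ge h^2-\sqrt\alpha$ have total measure $1-o(1)$. On such a box, let $m=M_A+t$, $D_j=\mathscr D_j[f|A]$ and $y=\frac23-m/\sqrt v$.

For independent uniform signs $\epsilon_j$, the sum $S=\frac12\sum_jD_j\epsilon_j$ has variance $3v$ and summands of size $O(\alpha)$. The response $g=(S-\sqrt{3v}\,y)_+$ has subdiameters at most $D_j$. By the central limit theorem in the Kolmogorov and Wasserstein distances,

$$\mathbb P[g\le0]=\Phi(y)+o(1),\qquad\mathbb E[g]=\sqrt{3v}\,\mathbb E(Z-y)_++o(1),$$

uniformly over these boxes.

The convex function $y\mapsto y+\sqrt3\,\mathbb E(Z-y)_+$ is minimized at the point $y_0$ with $\Phi(-y_0)=1/\sqrt3$. Its value there is $\sqrt3\,\Phi'(y_0)>0.677>\frac23$. Hence $\mathbb E[g]\ge m$ eventually, and so $\mathscr U(m;D)\ge\Phi(y)-o(1)$. If $\inf_Af>-t$, then (A5) gives $\Phi(y)=o(1)$, so the omission of such boxes costs $o(1)$.

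Finally, the central limit theorem on $A$ and $h/\sqrt v\le1+o(1)$ give $\mu[f\le-t+\frac23h\,|\,A]\le\Phi(y)+o(1)$. Summing over the boxes and applying the central limit theorem on $\mathscr X$ completes the proof. □

## REFERENCES

1. Sullivan TJ, Topcu U, McKerns M, Owhadi H. Uncertainty quantification via codimension-one partitioning. *International Journal for Numerical Methods in Engineering* 2011; **85**:1499–1521.
2. Lucas LJ, Owhadi H, Ortiz M. Rigorous verification, validation, uncertainty quantification and certification through concentration-of-measure inequalities. *Computer Methods in Applied Mechanics and Engineering* 2008; **197**:4591–4609.
3. McDiarmid C. On the method of bounded differences. In *Surveys in Combinatorics, 1989*. Cambridge University Press, 1989; 148–188.
4. Bentkus V. On measure concentration for separately Lipschitz functions in product spaces. *Israel Journal of Mathematics* 2007; **158**:1–17.
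5. Rio E. On McDiarmid's concentration inequality. *Electronic Communications in Probability* 2013; **18**(44).
6. Owhadi H, Scovel C, Sullivan TJ, McKerns M, Ortiz M. Optimal uncertainty quantification. *SIAM Review* 2013; **55**:271–345.
7. Bernard L, Cohen A, Guyader A, Malrieu F. Recursive estimation of a failure probability for a Lipschitz function. *SMAI Journal of Computational Mathematics* 2022; **8**:75–97.
8. Hinrichs A, Novak E, Woźniakowski H. The curse of dimensionality for the class of monotone functions and for the class of convex functions. *Journal of Approximation Theory* 2011; **163**:955–965.
9. Tan YS, Agarwal A, Yu B. A cautionary tale on fitting decision trees to data from additive models: generalization lower bounds. arXiv:2110.09626, 2021.
10. Wallstrom TC. On the application of McDiarmid's inequality to complex systems. arXiv:1308.3304, 2013.
11. Ledoux M. *The Concentration of Measure Phenomenon*. American Mathematical Society, 2001.
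12. Fekete SP, Schepers J. A general framework for bounds for higher-dimensional orthogonal packing problems. *Mathematical Methods of Operations Research* 2004; **60**:311–329.
13. György A, Linder T. Optimal entropy-constrained scalar quantization of a uniform source. *IEEE Transactions on Information Theory* 2000; **46**:2704–2711.
14. Gomory RE, Johnson EL. Some continuous functions related to corner polyhedra. *Mathematical Programming* 1972; **3**:23–85.
15. Marton K. A simple proof of the blowing-up lemma. *IEEE Transactions on Information Theory* 1986; **32**:445–446.
16. Vajda I. Note on discrimination information and variation. *IEEE Transactions on Information Theory* 1970; **16**:771–773.
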